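# Two Hadamard passes remove the $\sqrt n$ limit on the number of machines in averaged least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging least squares fits from $K$ machines can fail once $K$ exceeds $\sqrt n$, because local fits are biased when the linear model is wrong. We prove that two Randomized Hadamard Transforms (RHT), with a shuffle between them, remove this limit for every full-rank $n\times p$ design and every response. Let $m=n/K$ and $\theta=(p+1)/(m-p-1)$. If $m\ge p+2$ and $p\le n^c$ for a small absolute constant $c$, every contrast of the average differs from its full-data value by an asymptotically centred Gaussian error, with variance $\theta$ times the squared classical standard error. For fixed $p$, the threshold $p+2$ is exact. For the Walsh–Hadamard matrix, if $\log^7n\le p\le n/\log^7n$ and $m\ge(1+\varepsilon)p$, the same constant $\theta$ gives the normalized mean squared difference of the fitted values, outside an event of probability $1/n$. No data-independent orthogonal mixing does uniformly better. The proofs rest on an approximate integration by parts formula for signed permutations.

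## 1. INTRODUCTION

One-shot distributed regression splits $n$ observations among $K$ machines and averages their Ordinary Least Squares (OLS) fits. Zhang and Yang [18] proposed applying an RHT before the split, so that equal weights can be used. Their result is that the relative efficiency tends to 1 for a Gaussian mixture design with $p$ and $K$ fixed. Like the efficiency formulas of Dobriban and Sheng [9], it assumes a correct linear model with white noise, under which every local fit is unbiased.

Without that assumption, a fit on $m=n/K$ rows generally has bias of order $1/m$, and averaging does not reduce it. This gives the familiar restriction $K=O(\sqrt n)$ in fixed dimension [11, 17]. A subsampling correction extends it to $K=O(n^{2/3})$ [17].

Bounds for averages of fast sketches have a similar floor. Relative to the residual sum of squares, and up to logarithms, the squared bias is bounded by $(p/m)^2$ for Hadamard sketches [13] and by $p/m^2$ for leverage-based sparse sketches [10]. These bounds reach the statistical scale $p/n$ only when $m\gtrsim\sqrt n$. Dense Gaussian sketches are unbiased but expensive [2]. Other approaches use determinants as weights [6] or sketch each part of a partition separately [14]. The results of [8, 15] on Hadamard sketches concern a single sketch.

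In this article we show that two RHT passes allow the plain average to use a number of machines of order $n/p$, with no model for the data. For $p\le n^c$ we obtain the limit law of the error with as few as $p+2$ rows per machine (Theorem 1). For $p$ up to $n/\log^7n$ and $m\ge(1+\varepsilon)p$ we obtain the leading constant of the prediction error (Theorem 2). Flat leverage scores do not explain these results: Section 5 gives flat data on which the $\sqrt n$ limit persists.

Our method adapts Stein's method for small rotations, as used by Chatterjee and Meckes [5], to rotations by right angles. Using signed permutations and a Hadamard matrix in place of a uniform rotation goes back at least to Anderson and Farrell [1]. The main external tools are from Tropp [12], Zaitsev [16], and Brailovskaya and van Handel [4].

## 2. MAIN RESULT: EQUAL-WEIGHT AVERAGING FOR ARBITRARY DATA

Let $X\in\mathbb R^{n\times p}$ have full column rank and let $y\in\mathbb R^n$. Both are fixed. Write $\hat\beta$ for the global OLS fit, and assume $\hat\sigma^2=|y-X\hat\beta|^2/n>0$. Let $H$ be a normalized real Hadamard matrix, that is, an orthogonal matrix with entries $\pm n^{-1/2}$.

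**Remark 1** (The procedure). Draw independently a diagonal matrix $D$ of random signs, a uniform signed permutation matrix $G$, and a uniform partition $S_1,\dots,S_K$ of the rows into sets of size $m=n/K$. Replace $(X,y)$ by $HGHD(X,y)$. Machine $k$ computes the OLS fit $\hat\beta_k$ on the rows in $S_k$, and
$$\hat\beta_{\rm dist}=\frac1K\sum_{k=1}^K\hat\beta_k .$$
Set $\hat\beta_{\rm dist}=0$ if some local design is rank deficient. With the Walsh–Hadamard matrix, mixing costs $O(np\log n)$ operations.

Throughout,
$$\theta=\frac{p+1}{m-p-1}.$$

**Theorem 1** (Limit law). *There are absolute constants $c,C>0$ with the following property. If $p\le n^c$ and $m\ge p+2$, then all local designs have full rank with probability at least $1-Cn^{-c}$. Moreover, for every nonzero $b\in\mathbb R^p$, the variable*
$$T_b=\frac{b^\top(\hat\beta_{\rm dist}-\hat\beta)}{\hat\sigma\sqrt{b^\top(X^\top X)^{-1}b}}$$
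*satisfies*
$$\big|\mathbb Ee^{\mathrm i\tau T_b}-e^{-\theta\tau^2/2}\big|\le C(1+|\tau|)^4n^{-c}\qquad(\tau\in\mathbb R).\tag{2.1}$$

**Theorem 2** (High dimension). *Fix $\varepsilon>0$ and let $H$ be the Walsh–Hadamard matrix. Suppose that $\log^7n\le p\le n/\log^7n$, $m\ge(1+\varepsilon)p$ and $n\ge n_0(\varepsilon)$. Then there is an event $\Omega$ of probability at least $1-1/n$ such that*
$$\left|\frac{\mathbb E\big[|X(\hat\beta_{\rm dist}-\hat\beta)|^2\mathbf 1_\Omega\big]}{\hat\sigma^2p}-\theta\right|\le C_\varepsilon\sqrt{\frac{(p+K)\log n}{n}}.\tag{2.2}$$

The right side of (2.2) is $O(\log^{-3}n)$. The normalization $\hat\sigma^2p$ is the usual scale of the statistical error of the fitted values.

**Corollary 1.**

1. *For the Walsh–Hadamard matrix and any sequence of data sets with $p\le n/\log^7n$ and $Kp/n\to0$, we have $|X(\hat\beta_{\rm dist}-\hat\beta)|^2=o_P(\hat\sigma^2p)$.*
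2. *Let $p$ be fixed and let the rows $(x,y)$ be i.i.d. with finite second moments and $\Sigma=\mathbb Exx^\top\succ0$. Put $\beta_*=\Sigma^{-1}\mathbb Exy$ and $\xi=y-x^\top\beta_*$. Assume $\sigma^2=\mathbb E\xi^2>0$ and $\mathbb E\xi^2|x|^2<\infty$. If $m\ge p+2$ and $\theta\to\theta_\infty$, then*
$$\sqrt n(\hat\beta_{\rm dist}-\beta_*)\Rightarrow\mathcal N\big(0,\ \Sigma^{-1}\mathbb E[\xi^2xx^\top]\Sigma^{-1}+\theta_\infty\sigma^2\Sigma^{-1}\big).$$

In the second setting, $p+2$ rows per machine give the rate $\sqrt n$, and any $m\to\infty$ gives the full-data limit law.

### 2.1 Reduction to flat orthonormal data

An event has *overwhelming probability* if its failure probability can be made smaller than any prescribed power of $1/n$ by enlarging constants. The quantities estimated below have moments bounded by fixed powers of $n$, so we omit the contributions of the exceptional events.

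Form the $n\times(p+1)$ matrix consisting of $X(X^\top X)^{-1/2}$ and the normalized residual. Its columns are orthonormal. Let $Z$ be its image under $HD$, and write the rows of $Z$ as $z_j=(u_j,r_j)$ with $u_j\in\mathbb R^p$.

Lemma 3.3 of [12] says that if a matrix has $l$ orthonormal columns, then with probability $1-\delta$ all rows of its image under $HD$ have norm at most $\sqrt{l/n}+\sqrt{8\log(n/\delta)/n}$. So, with overwhelming probability,
$$\nu:=\max_j|z_j|^2\le\frac{(\sqrt{p+1}+C\sqrt{\log n})^2}{n},\qquad \max_jr_j^2\le\frac{C\log n}n.\tag{2.3}$$
We fix such a $D$. Note that $n\nu\ge p+1$.

Let $Q=HG$. Its columns are $q_j=d_jh_{\pi(j)}$, where $h_1,\dots,h_n$ are the columns of $H$, the $d_j$ are independent signs, and $\pi$ is a uniform permutation. Put $W=QZ=(\tilde U,\tilde r)$, and define
$$B_k=(Y_k,\rho_k)=\sqrt K\,W_{S_k},\qquad e_{kj}=\sqrt K\,(q_j)_{S_k}.$$
Then
$$B_k=\sum_je_{kj}z_j^\top,\qquad |e_{kj}|=1,\qquad\sum_je_{kj}e_{kj}^\top=KI_m,\qquad \operatorname{avg}_kB_k^\top B_k=I.\tag{2.4}$$
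For a block $Y$, write $A=Y^\top Y$, $Y^+=A^{-1}Y^\top$ and $P=YY^+$. If all blocks have full rank, then $\operatorname{avg}_kY_k^\top\rho_k=0$ gives
$$(X^\top X)^{1/2}(\hat\beta_{\rm dist}-\hat\beta)=\hat\sigma\sqrt n\,\operatorname{avg}_k(Y_k^+-Y_k^\top)\rho_k.\tag{2.5}$$
We also record that the derivative of $(Y^+-Y^\top)e$ in the direction $e'u^\top$ is
$$e^\top(I-P)e'\,A^{-1}u-(u^\top Y^+e)\,Y^+e'-\langle e,e'\rangle u.\tag{2.6}$$

## 3. THE INTUITION BEHIND THE SECOND PASS

The error (2.5) is linear in the mixed residual $\tilde r$. If $Q$ were a uniform orthogonal matrix, then given $\tilde U$ this residual would be uniform on the unit sphere orthogonal to $\tilde U$. It would act like white noise, whatever the response was.

For our $Q$, the mixed design may determine the mixed residual completely. However, the law of $Q$ is invariant under quarter turns of any two columns. Averaging over four quarter turns agrees with averaging over the whole circle for trigonometric polynomials of degree at most three. Since the rows of $Z$ are small, this is enough to integrate by parts approximately.

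Fix $i\ne j$. Call the four matrices $q_az_b^\top$ with $a,b\in\{i,j\}$ the *pair directions*. Let $\mathcal N_{ij}$ consist of $W$ plus their linear combinations with coefficients in $[-2,2]$. For a smooth scalar or vector function $F$, define
$$[F]_l=\sup\big\{|D^lF(W')[\Delta_1,\dots,\Delta_l]|:\ W'\in\mathcal N_{ij},\ \Delta_1,\dots,\Delta_l\text{ pair directions}\big\}.$$
This depends on $(i,j)$, and $\operatorname{avg}_{ij}$ denotes the average over $i\neq j$.

In the next two lemmas the partition is fixed. The columns of $W$ and $\Phi$ are $W_a$ and $\Phi_a$, and $\partial_bF[x]$ is the derivative with respect to column $b$ in the direction $x$.

**Lemma 1** (Integration by parts). *For a smooth map $\Phi$ of $\mathbb R^{n\times(p+1)}$ to itself,*
$$(n-1)\,\mathbb E\langle W,\Phi\rangle=\mathbb E\operatorname{div}\Phi-\mathbb EJ+\mathcal R,\qquad J=\sum_{a,b=1}^{p+1}\langle W_b,\partial_b\Phi_a[W_a]\rangle,$$
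*where, with $q$ held fixed in the derivatives,*
$$|\mathcal R|\le C\sum_{i\ne j}\mathbb E\max_{q\in\{q_i,q_j\}}[q^\top\Phi z_i]_3 .$$

**Lemma 2** (Variance). *Let $\|\nabla F\|$ be the Frobenius norm of the Jacobian of $F$ at $W$. Then*
$$\operatorname{Var}F\le\frac Cn\sum_{i\ne j}\mathbb E[F]_1^2,\qquad \sum_{i\ne j}\mathbb E[F]_1^2\le C\,\mathbb E\|\nabla F\|^2+C\sum_{i\ne j}\mathbb E[F]_2^2 .$$

All lemmas are proved in Appendix A.

## 4. PROOF OF THE MAIN RESULTS

We need one fact about large blocks and one about small blocks.

**Lemma 3.** *Suppose that $K\nu\le1$ and that $\delta=(\nu+1/m)^{1/6}\log n\to0$. With overwhelming probability, for all $k$ and $j$, the eigenvalues of $B_k^\top B_k$ lie within $C\delta$ of $[(1-\sqrt{K\nu})^2,(1+\sqrt{K\nu})^2]$, and $|B_k^\top e_{kj}|\le C\sqrt{K\nu\log n}$.*

**Lemma 4.** *Suppose that $m$, $n\nu$ and $\log n$ are at most $\Lambda$. Any set of at most 100 blocks $B_k$ can be coupled with independent matrices of i.i.d. $\mathcal N(0,1/m)$ entries so that, with overwhelming probability, all Frobenius distances are at most $C\Lambda^Cn^{-1/2}$. This holds for every fixed partition.*

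Lemma 4 does not imply Theorem 1 directly. It covers only a bounded number of blocks, and its error exceeds the scale $n^{-1/2}$ that we must resolve.

### 4.1 Proof of Theorem 1

We will choose a small absolute constant $\eta$, and then a much smaller $c$. We may assume that $n$ is large, so $n\nu\le n^{2c}$. There are two cases:

- *Small blocks:* $m\le n^\eta$. Put $\Lambda=n^\eta$ and $\kappa=n^{-1/4}$.
- *Large blocks:* $m>n^\eta$. Put $\Lambda=n^{2c}$ and $\kappa=n^{-\eta/6}$.

In this subsection, $\lesssim$ hides a factor $O(\Lambda^C)$, with an exponent independent of $\eta$ and $c$. Hoeffding's inequality for the signs gives $\max_k\|B_k\|_F\lesssim1$ with overwhelming probability.

**Step 1: truncation.** Let $a$ be the unit vector proportional to $(X^\top X)^{-1/2}b$. Put $L=n^{0.3}$, $s=\|Y^+\|_F$ and $\bar s=1+\min(s,L)$, with $s=\infty$ for rank-deficient $Y$. Take a smooth function $\chi$ with values in $[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty]$. Define
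$$v(Y)=\chi(s^2/L^2)\,YA^{-1}a-Ya.$$
This function is smooth and odd. Derivatives of order $l$ of $Y^+$ are $O(s^{l+1})$, so
$$|D^lv|\lesssim\bar s^{\,l+1}\qquad(0\le l\le3).\tag{4.1}$$
A perturbation of norm at most $1/(2L)$ changes $\bar s$ by a bounded factor. Hence (4.1) holds throughout each $\mathcal N_{ij}$ with the value of $\bar s$ at $W$.

Let $V\in\mathbb R^n$ have blocks $K^{-1/2}v(Y_k)$, and put
$$T=\sqrt n\,\langle\tilde r,V\rangle,\qquad \mu=\operatorname{avg}_k\bar s_k^{\,3}.$$
We claim that $T$ approximates $T_b$ and that
$$\|\mu\|_{L^{100}}\lesssim1.\tag{4.2}$$
For large blocks, Lemma 3 gives $s_k\le C\sqrt p$ with overwhelming probability. Then $T=T_b$, and (4.2) follows.

For small blocks, consider first a Gaussian block. Each diagonal entry of $A^{-1}$ is $m$ divided by a chi-squared variable with $m-p+1\ge3$ degrees of freedom. Thus
$$\Pr(s>t)\lesssim t^{-3}.\tag{4.3}$$
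By Lemma 4, the actual blocks satisfy (4.3) for $t\le n^{0.4}$. So the probability that some $s_k$ exceeds $n^{0.4}$ is $\lesssim n^{-0.2}$, which proves the rank assertion. On the complementary event, the expectation of $|T_b-T|$ is $\lesssim\sqrt n\,L^{-2}=n^{-0.1}$.

For Gaussian blocks, (4.3) also gives $\mathbb E\bar s^{\,3l}\lesssim L^{3l-3}\le K^{l-1}$ for $1\le l\le100$. Expanding $\mu^{100}$ and applying Lemma 4 to each term proves (4.2).

**Step 2: three small averages.** For fixed columns $h,h'$ of $H$, possibly equal, define $g(h,h')\in\mathbb R^p$ by letting $g(h,h')^\top u$ be the derivative of $\langle h,V\rangle$ with respect to $\tilde U$ in the direction $h'u^\top$. We claim that
$$\big\||V|^2-\theta\big\|_{L^2}+\|W^\top V\|_{L^2}+\|g(h,h')\|_{L^2}\lesssim\kappa.\tag{4.4}$$

For large blocks, Lemma 3 gives $\|A_k-I\|+|Y_k^\top e_{kj}|\lesssim\kappa$, and $\theta\lesssim\kappa$. The claim then follows from $v=Y(A^{-1}-I)a$ and (2.6).

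For small blocks, each of the three quantities has the form $\operatorname{avg}_kF_k(B_k)$, with $|F_k|\lesssim\bar s_k^{\,2}$ and $|DF_k|\lesssim\bar s_k^{\,3}$. We check that the Gaussian mean of $F_k$ is $\lesssim1/L$. For a Gaussian block, $\mathbb EA=I$ and $\mathbb EA^{-1}=(1+\theta)I$, while
$$|v|^2=\chi^2a^\top A^{-1}a-2\chi+a^\top Aa,\qquad Y^\top v=\chi a-Aa,\qquad\mathbb E\rho^\top v=0.$$
With (4.3), this handles the first two quantities. For the third, Gaussian integration by parts and rotation invariance give
$$\mathbb E\,e^\top Dv[e'u^\top]=m\,\mathbb E(e^\top v)(e'^\top Yu)=\langle e,e'\rangle(\mathbb E\chi-1)\,a^\top u .$$
Now expand the square of the average. By Lemma 4, each cross term differs from the product of the Gaussian means by $\lesssim n^{-1/2}$. The diagonal terms contribute $\lesssim L/K$. This proves (4.4).

**Step 3: $V$ is nearly orthogonal to every column of $H$.** Fix a column $h$ and let $F=\langle h,V\rangle$. This is an odd function of the signs $(d_j)$, so its mean over the signs is zero. By (4.1), $\|\nabla F\|^2\lesssim L\mu$. Flipping $d_j$ changes $F$ by $-2DF[q_jz_j^\top]$, up to an error $\lesssim\nu\mu$. Since the $q_j$ are orthonormal, the sum of the squared changes is
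$$\lesssim\nu L\mu+n\nu^2\mu^2\lesssim n^{-0.7}\mu^2.$$

The moment form of the Efron–Stein inequality [3] bounds $\|F-\mathbb EF\|_{L^l}$ by $C\sqrt l$ times the $L^l$ norm of the square root of this sum. Apply it to the signs with $l=100$. Then $\|F\|_{L^{100}}\lesssim n^{-0.35}$, and therefore
$$\Big\|\max_j|\langle q_j,V\rangle|\Big\|_{L^{100}}\lesssim n^{-1/3}.\tag{4.5}$$

**Step 4: integration by parts.** Let $\varphi=e^{\mathrm i\tau T}$. Apply Lemma 1 to the real and imaginary parts of $\Phi=(0,V\varphi)$. Since $V$ does not depend on $\tilde r$,
$$\langle W,\Phi\rangle=T\varphi/\sqrt n,\qquad\operatorname{div}\Phi=\mathrm i\tau\sqrt n\,|V|^2\varphi .$$
By (4.1), $|J|\lesssim\mu+|\tau|\sqrt n\,\mu\,|W^\top V|$ and $|T|\lesssim\sqrt n\,\mu$. Dividing by $\sqrt n$ and using (4.4),
$$|\mathbb ET\varphi-\mathrm i\tau\theta\,\mathbb E\varphi|\lesssim(1+|\tau|)\kappa+n\operatorname{avg}_{ij}\mathbb E[\psi\varphi]_3.\tag{4.6}$$
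Here $\psi=\langle q,V\rangle$, and we take the maximum over $q\in\{q_i,q_j\}$.

From (4.1), writing $|g|$ for the largest value of $|g(q,q')|$ with $q,q'\in\{q_i,q_j\}$,
$$[\psi]_0\lesssim\max_l|\langle q_l,V\rangle|+n^{-1/2}\mu,\qquad[\psi]_1\lesssim n^{-1/2}\min\{\mu,\ |g|+n^{-1/2}\mu\},$$
$$[\psi]_2\lesssim n^{-1}\mu,\quad[\psi]_3\lesssim n^{-1.2}\mu,\quad[T]_1\lesssim\mu,\quad[T]_2\lesssim n^{-1/2}\mu,\quad[T]_3\lesssim n^{-0.7}\mu .$$
Also $\|\nabla T\|^2\lesssim nL\mu$. Orthonormality of the $q_j$ and the bound on $[T]_2$ then give $\operatorname{avg}_{ij}[T]_1^2\lesssim n^{-0.7}\mu^2$.

The product rule bounds $[\psi\varphi]_3$ by $C(1+|\tau|)^3$ times the sum of the terms below. The right column follows from (4.2), (4.4), (4.5) and Hölder's inequality.

| Term | Bound on $n\operatorname{avg}_{ij}\mathbb E(\text{term})$ |
|---|---|
| $[\psi]_3+[\psi]_1[T]_1^2$ | $n^{-0.2}$ |
| $[\psi]_2[T]_1$ | $n^{-0.35}$ |
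| $[\psi]_1[T]_2$ | $\kappa$ |
| $[\psi]_0[T]_2[T]_1$ | $n^{-0.18}$ |
| $[\psi]_0([T]_3+[T]_1^3)$ | $n^{-1/30}$ |

In the third row, averaging over $(i,j)$ amounts to averaging over fixed columns of $H$, so (4.4) applies.

Thus $f(\tau)=\mathbb Ee^{\mathrm i\tau T}$ satisfies
$$|f'(\tau)+\theta\tau f(\tau)|\lesssim(1+|\tau|)^3(\kappa+n^{-1/30}).$$
Choose $\eta$ so small that the hidden factor is $O(n^{1/60})$ for small blocks. Then choose $c\le\eta/12$ so small that it is $O(n^{\eta/12})$ for large blocks. Integrating the differential inequality from $f(0)=1$ gives (2.1) for $T$, and Step 1 transfers it to $T_b$. $\square$

### 4.2 Proof of Theorem 2

Now $\lesssim$ hides only constants depending on $\varepsilon$. By (2.3), $\nu=(1+o(1))p/n$, so $K\nu$ stays bounded away from 1. Put $\zeta=\sqrt{\nu+1/m}$.

Let $\Omega$ be the event that (2.3) holds and all eigenvalues of all $B_k^\top B_k$ lie in $[c_\varepsilon,5]$. By Lemma 3, it has overwhelming probability for a suitable $c_\varepsilon>0$. Multiply $A^{-1}$ and $\log\det A$ by $\chi(\operatorname{tr}A^{-1}/n^2)$ wherever they occur. This makes all functions smooth, with polynomially bounded derivatives, and on $\Omega$ it changes nothing in any $\mathcal N_{ij}$. We can therefore compute on $\Omega$.

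Let $V$ now be the $n\times p$ matrix with blocks $K^{-1/2}(Y_kA_k^{-1}-Y_k)$. Put $T=V^\top\tilde r$ and $\psi=V^\top q$ for $q\in\{q_i,q_j\}$. By (2.4) and (2.5),
$$|X(\hat\beta_{\rm dist}-\hat\beta)|^2=n\hat\sigma^2|T|^2,\qquad\tilde U^\top V=0,\qquad\|V\|\lesssim1,\qquad[\psi]_l\lesssim\nu^{l/2}.$$
Write $\operatorname{rms}(x)=(\operatorname{avg}_{ij}\mathbb E|x|^2)^{1/2}$.

**Step 1: sensitivity of a local fit.** On one block, let $x=A^{-1}(Y^\top f+a)$. Here $a$ is a fixed bounded vector, and $f$ is either $\rho$ or a fixed bounded vector. Let $x_0$ be the value at $W$, and evaluate at $W$ the quantity
$$w=\sum_{l\in\{i,j\}}\Big(|r_l|+|u_l^\top x_0|+\sqrt\nu\,|e_{kl}^\top(f-Yx_0)|\Big).$$
By (2.4) and $Z^\top Z=I$, we have $\operatorname{avg}_{ij}w^2\lesssim(1+K\nu)/n\lesssim1/n$.

On $\mathcal N_{ij}$,
$$x-x_0=A^{-1}\big(Y^\top(f-Yx_0)+a\big).$$
The expression in parentheses is a quadratic polynomial in the four perturbation coefficients, and it vanishes at $W$. Its linear coefficients are $O(w)$ and its quadratic coefficients are $O(\sqrt\nu\,w)$. Derivatives of $A^{-1}$ of order $l$ have norm $O(\nu^{l/2})$. Hence
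$$[x]_l\lesssim\nu^{(l-1)/2}w\qquad(l=1,2,3).\tag{4.7}$$

Take $f=\rho$ and $a=0$. Since $[Y^\top\rho]_2\lesssim\sqrt\nu\,w$ and $[Y^\top\rho]_3=0$, (4.7) bounds $[T]_2$ and $[T]_3$. The Jacobian of $T$ has bounded norm and rank at most $p$, so $\|\nabla T\|^2\lesssim p$, and Lemma 2 bounds $[T]_1$. We obtain
$$\operatorname{rms}[T]_1+\operatorname{rms}[T]_2\lesssim\sqrt{\nu/n},\qquad\operatorname{rms}[T]_3\lesssim\nu/\sqrt n.\tag{4.8}$$
Next take $f=0$. Up to a term linear in $Y$, $a^\top\psi$ is an average over blocks of $e^\top Yx$ with $|e|=1$. So on $\Omega$, simultaneously for all $a$,
$$\operatorname{avg}_{ij}[a^\top\psi]_3\lesssim\nu|a|/\sqrt n.\tag{4.9}$$

**Step 2: the average inverse Gram matrix.** Let
$$M=(1+\theta)^{-1}\operatorname{avg}_kA_k^{-1}-I,$$
and apply Lemma 1 to $\Phi=(VM,0)$. Then $\langle W,\Phi\rangle=0$.

Summing (2.6) over $e=e'$ in an orthonormal basis gives $(m-p-1)A^{-1}u-mu$. So the part of $\operatorname{div}\Phi$ in which $V$ is differentiated equals $n\|M\|_F^2$. The other part is $\sum_{a,b\le p}(\partial_aM[V_b])_{ba}$. Both this sum and $J$ consist of $O(p^2)$ bounded terms. Finally, $|\mathcal R|\lesssim n^2\nu^2\lesssim p^2$. Therefore
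$$\mathbb E\|M\|_F^2\lesssim p^2/n.\tag{4.10}$$
Since $\|V\|_F^2=\operatorname{avg}_k\operatorname{tr}A_k^{-1}-p$, it follows that
$$\mathbb E\|V\|_F^2=\theta p+O(p\sqrt\nu).\tag{4.11}$$

**Step 3: cancellation in the first derivative of $\psi$.** We show that
$$\operatorname{rms}[\psi]_0\lesssim\sqrt\nu,\qquad\operatorname{rms}[\psi]_1\lesssim\sqrt\nu\,\zeta.\tag{4.12}$$
The first bound follows from $\sum_j|V^\top q_j|^2\lesssim p$ and $[\psi]_1\lesssim\sqrt\nu$. For the second, since $[\psi]_2\lesssim\nu$, it suffices to bound the block average of (2.6) at $W$.

The factor $u^\top Y^+e$ in the middle term of (2.6) is a pair derivative of $F=\frac12\log\det A_k$. Here $\|\nabla F\|^2\lesssim Kp$ and $[F]_2\lesssim\nu$. Lemma 2 gives $\operatorname{rms}[F]_1\lesssim\sqrt\nu\,\zeta$.

If $e$ and $e'$ come from different columns, then by (2.4) both $e^\top(I-P)e'$ and $\langle e,e'\rangle$ have mean square $O(1/m)$ over $(i,j)$. This bounds the other two terms.

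It remains to treat $e=e'$. Fix a column of $H$, let $e$ be its normalized restriction to $S_k$, and put $F=e^\top P_ke$. Then $\|\nabla F\|^2\lesssim K$, and (4.7) with $f=e$ and $a=0$ gives $[F]_2\lesssim\sqrt\nu\,w$. By Lemma 2, the variance of $F$ given the partition has expectation $O(\zeta^2)$.

The conditional mean of $F$ is the same for every column. Indeed, multiplying the rows of the Walsh–Hadamard matrix by the signs of one column permutes the columns. These operations act transitively on the columns and preserve the law of $Q$. The average of $F$ over all columns is $\operatorname{tr}P_k/m=p/m$.

So $1-F$ differs from $(1+\theta)^{-1}=(m-p-1)/m$ by $O(\zeta)$ in $L^2$. After this replacement, the first and third terms of (2.6) average to $Mu$. By (4.10), $\operatorname{rms}(Mu_i)\lesssim p/n\le\sqrt\nu\,\zeta$. This proves (4.12).

**Step 4: the second moment.** Apply Lemma 1 to $\Phi=(0,VT)$. Using $\tilde U^\top V=0$,
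$$\langle W,\Phi\rangle=|T|^2,\qquad\operatorname{div}\Phi=\|V\|_F^2,\qquad J=|T|^2+O(p|T|).$$
Let $a$ be the value of $T$ at $W$. The product rule gives
$$[\psi^\top T]_3\lesssim[a^\top\psi]_3+([\psi]_3+[\psi]_2)[T]_1+[\psi]_1[T]_2+[\psi]_0[T]_3 .$$
By (4.8), (4.9) and (4.12), its averaged expectation is $O\big(\nu n^{-1/2}(\mathbb E|T|+\zeta)\big)$. Multiplying by $n^2\max_i|r_i|$ gives $|\mathcal R|\lesssim p\sqrt{\log n}\,(\mathbb E|T|+\zeta)$.

Put $\omega=(n/p)\,\mathbb E|T|^2$. With (4.11), we have shown that
$$\omega=\theta+O\big(\sqrt{\log n}\,(\sqrt{\nu\omega}+\zeta)\big).$$
Since $\theta$ is bounded and $\zeta^2\log n\to0$, $\omega$ is bounded. Hence $\omega=\theta+O(\zeta\sqrt{\log n})$, which is (2.2). $\square$

## 5. UNIFORM SAMPLING

### 5.1 Failure without mixing

Take $p=1$. Let half of the rows $(x,y)$ equal $(1,0)$ and half equal $(2,2)$. All leverage scores are below $2/n$. Here $\hat\beta=4/5$, with classical standard error $2/(5\sqrt n)$.

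Split the unmixed rows uniformly among $K\ge2$ machines. A machine with a fraction $t$ of rows of the second type returns $g(t)=4t/(1+3t)$. On $[0,1]$ we have $0<g'\le4$ and $g''\le-3/8$. Also $1/(8m)\le\operatorname{Var}t\le1/(4m)$.

The outputs of two machines have nonpositive covariance, because the conditional mean of one decreases as the other increases. Therefore
$$\mathbb E\hat\beta_{\rm dist}\le\hat\beta-\frac{3K}{128n},\qquad\operatorname{Var}\hat\beta_{\rm dist}\le\frac4n .$$
The standardized error diverges when $K/\sqrt n\to\infty$. For bounded $m$, the error itself does not tend to zero.

### 5.2 Failure with one pass

Let the first two rows be $\sqrt n\,(3/2,1)$ and $\sqrt n\,(1/2,1)$, and let all other rows vanish. For every $D$, half of the rows of $HD(X,y)$ equal $\pm(1,0)$ and half equal $\pm(2,2)$. Row signs do not affect OLS, so Section 5.1 applies. One pass therefore does not suffice for arbitrary data.

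## 6. MERITS OF RANDOMIZED HADAMARD TRANSFORM

### 6.1 Statistical consequences

*Proof of Corollary 1.* In part 1 we have $\theta\to0$. If $p\ge\log^7n$, use Theorem 2 and Markov's inequality. Otherwise, average the real part of (2.1) over $|\tau|\le1/p$ to get
$$\mathbb E\min(T_b^2,p^2)\le C(\theta+p^2n^{-c})=o(1).$$
Let $b$ range over the columns of $(X^\top X)^{1/2}$. Then $\max_b|T_b|\le p$ with probability tending to 1. Hence $|X(\hat\beta_{\rm dist}-\hat\beta)|^2/\hat\sigma^2=\sum_bT_b^2=o_P(p)$.

In part 2, the central limit theorem gives $\sqrt n(\hat\beta-\beta_*)\Rightarrow\mathcal N(0,\Sigma^{-1}\mathbb E[\xi^2xx^\top]\Sigma^{-1})$. Also $\hat\sigma^2\to\sigma^2$ and $X^\top X/n\to\Sigma$ in probability. By Theorem 1, the characteristic function of $\sqrt n(\hat\beta_{\rm dist}-\hat\beta)$ given the data converges in probability to that of $\mathcal N(0,\theta_\infty\sigma^2\Sigma^{-1})$. This limit is deterministic, so the two terms are asymptotically independent. $\square$

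### 6.2 Optimality

Let $(X,y)$ have i.i.d. standard normal entries. Its law is invariant under every orthogonal mixing that is independent of the data. So the joint law of $(\hat\beta_{\rm dist},\hat\beta,\hat\sigma,X^\top X)$ is the same for all such mixings. None of them, including a dense uniform rotation, can reduce the constant $\theta$ for all data sets.

For the same data, let $p$ be fixed and $m\in\{p,p+1\}$. The local fits are i.i.d., and each coordinate is a multiple of a Student variable with $m-p+1\le2$ degrees of freedom. Its variance is infinite, so $\sqrt n(\hat\beta_{\rm dist}-\hat\beta)$ is not bounded in probability. For $m<p$ the local fits are not defined. The threshold $m=p+2$ is therefore exact.

### 6.3 When one pass is enough

The proof of Theorem 1 uses the first pass only to obtain $n\nu\le n^{2c}$. If the rows are exchangeable, the shuffle has no effect on the law of the output. Part 2 of Corollary 1 therefore holds for the single transform $HD$ of [18] whenever the i.i.d. rows have moments of all orders. This covers the Gaussian mixture design of [18], with any response that has moments of all orders.

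## APPENDIX A. LEMMA PROOFS

### A.1 Proof of Lemma 1

Fix $i\ne j$ and rotate two columns:
$$q_i(t)=q_i\cos t+q_j\sin t,\qquad q_j(t)=q_j\cos t-q_i\sin t.$$
Let $W_0=W-q_iz_i^\top-q_jz_j^\top$, and define
$$\gamma_{ij}(t)=q_j(t)^\top\,\Phi\big(W_0+q_i(t)z_i^\top+q_j(t)z_j^\top\big)\,z_i .$$
A quarter turn preserves the law of $Q$, so
$$\mathbb E\gamma_{ij}'(0)=\frac14\sum_{l=0}^3\mathbb E\gamma_{ij}'(l\pi/2).$$

Replace $\Phi$ by its second-order Taylor polynomial at $W_0$. Then $\gamma_{ij}$ becomes a trigonometric polynomial of degree at most three, and its four derivative values sum to zero. The Taylor remainder and its derivative involve only third derivatives in pair directions at points of $\mathcal N_{ij}$. Hence
$$|\mathbb E\gamma_{ij}'(0)|\le C\,\mathbb E\max_{q\in\{q_i,q_j\}}[q^\top\Phi z_i]_3 .$$

On the other hand,
$$\gamma'_{ij}(0)=-q_i^\top\Phi z_i+q_j^\top D\Phi[q_jz_i^\top-q_iz_j^\top]z_i .$$
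The second term vanishes for $i=j$, so it may be summed over all pairs. Using $\sum_jq_jq_j^\top=I$, $\sum_iz_iz_i^\top=I$ and $\sum_iq_iz_i^\top=W$, we get
$$\sum_{i\ne j}\gamma_{ij}'(0)=-(n-1)\langle W,\Phi\rangle+\operatorname{div}\Phi-J.\qquad\square$$

### A.2 Proof of Lemma 2

The spectral gap of random transpositions [7] bounds the variance of a function of $\pi$ by $C/n$ times the sum, over all transpositions, of its expected squared changes. Combine this with the Efron–Stein inequality for the signs. Swapping $\pi(i)$ and $\pi(j)$, or flipping $d_i$, changes $F$ by at most $C[F]_1$. This gives the first inequality.

For the second, note that $\sum_{i,j}|DF(W)[q_jz_i^\top]|^2=\|\nabla F\|^2$. Moving the base point within $\mathcal N_{ij}$ changes a first derivative by at most $C[F]_2$. This handles the directions $q_jz_i^\top$ and $q_iz_j^\top$.

For $q_iz_i^\top$, move the base point to $W_0$. Exchanging $q_i$ and $q_j$ preserves both $W_0$ and the law of $Q$. Thus $DF(W_0)[q_iz_i^\top]$ has the same law as $DF(W_0)[q_jz_i^\top]$. The direction $q_jz_j^\top$ is treated in the same way. $\square$

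### A.3 Proof of Lemma 3

We use the following case of the sharp concentration theorem in [4, Section 2].

**Theorem 3** (Brailovskaya and van Handel). *Let $\mathcal X=\mathcal X_0+\sum_jd_j\mathcal X_j$, with fixed symmetric $N\times N$ coefficients and independent signs. Put $\varsigma^2=\|\sum_{j\ge1}\mathcal X_j^2\|$ and $R=\max_{j\ge1}\|\mathcal X_j\|$, and let $v^2$ be the norm of the covariance matrix of the entries. With probability at least $1-CNe^{-t}$, the spectrum of $\mathcal X$ lies within*
$$C\big(v^{1/2}\varsigma^{1/2}\log^{3/4}N+v\sqrt t+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big)$$
*of the spectrum of $\mathcal X_0\otimes1+\sum_j\mathcal X_j\otimes s_j$, where the $s_j$ are free standard semicircular variables.*

Fix $\pi$ and $k$, and write $B=B_k=\sum_jd_jC_j$. By (2.4),
$$\sum_jC_j^\top C_j=I,\qquad\Big\|\sum_jC_jC_j^\top\Big\|\le K\nu,\qquad\|C_j\|\le\sqrt\nu .$$
The covariance matrix of the entries of $B$ has the same norm as the Gram matrix
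$$\big(\langle C_i,C_j\rangle\big)_{i,j}=\frac1m\sum_{l\in S_k}E_lZZ^\top E_l,\qquad E_l=\operatorname{diag}\big(\sqrt n\,H_{l,\pi(j)}\big)_j .$$
Each $E_lZZ^\top E_l$ is a projection, and their average over all $l$ is $\operatorname{diag}(|z_j|^2)$. The matrix Chernoff inequality for sampling without replacement [12, Theorem 2.2] bounds this norm by $C(\nu+m^{-1}\log n)$, with overwhelming probability.

Apply Theorem 3 with $t=C\log n$ to
$$\mathcal X=\begin{pmatrix}I&B^\top\\B&-I\end{pmatrix}.$$
The error is $O(\delta)$. The positive eigenvalues of $\mathcal X$ are $\sqrt{1+\lambda}$, where $\lambda$ runs over the eigenvalues of $B^\top B$. By the Schur complement formula, the same relation describes the part of the free spectrum above $-1$.

Represent $s_j=\ell_j+\ell_j^*$ by creation operators, which satisfy $\ell_i^*\ell_j=\delta_{ij}$. Then $\sum_jC_j\otimes\ell_j$ is an isometry, and $\sum_jC_j\otimes\ell_j^*$ has norm at most $\sqrt{K\nu}$. So the singular values of the free version of $B$ lie within $\sqrt{K\nu}$ of 1. This proves the first assertion.

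Finally, $d_jB^\top e_{kj}$ is a Rademacher sum of vectors whose squared norms add up to at most $K\nu$. Hoeffding's inequality in Hilbert space gives the second assertion. Take a union bound over $k$ and $j$. $\square$

### A.4 Proof of Lemma 4

We use the coupling form of Theorem 1.1 in [16].

**Theorem 4** (Zaitsev). *A sum of independent centred random vectors in $\mathbb R^N$, each of norm at most $R$, can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds a given $t$ with probability at most $CN^{5/2}\exp\big(-t/(CN^{5/2}R)\big)$.*

Given $\pi$, the stacked blocks form such a sum, with $N\le100\Lambda^2$ and $R\le10\sqrt\nu$. The covariance of the entries $(l,a)$ and $(l',b)$ is
$$\frac1m\sum_j\big(nH_{l,\pi(j)}H_{l',\pi(j)}\big)\,z_{ja}z_{jb}.$$
For $l=l'$ this equals $\delta_{ab}/m$. For $l\ne l'$, the signs in parentheses are positive on a uniformly random half of the indices. The sum then has mean zero, and Hoeffding's inequality for sampling without replacement bounds it by $C\nu\sqrt{n\log n}$ with overwhelming probability.

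So the covariance matrix is $(I+\mathcal E)/m$, with $\|\mathcal E\|\le C\Lambda^Cn^{-1/2}$. Since $\|(I+\mathcal E)^{1/2}-I\|\le\|\mathcal E\|$, the Gaussian vector of Theorem 4 is in turn within $C\Lambda^Cn^{-1/2}$ of one with covariance $I/m$, with overwhelming probability. $\square$

## REFERENCES

[1] G. W. Anderson and B. Farrell. *Asymptotically liberating sequences of random unitary matrices.* Adv. Math. 255 (2014).

[2] B. Bartan and M. Pilanci. *Distributed sketching methods for privacy preserving regression.* arXiv:2002.06538.

[3] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. *Moment inequalities for functions of independent random variables.* Ann. Probab. 33 (2005).

[4] T. Brailovskaya and R. van Handel. *Universality and sharp matrix concentration inequalities.* Geom. Funct. Anal. 34 (2024).

[5] S. Chatterjee and E. Meckes. *Multivariate normal approximation using exchangeable pairs.* ALEA 4 (2008).

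[6] M. Dereziński and M. W. Mahoney. *Distributed estimation of the inverse Hessian by determinantal averaging.* NeurIPS (2019).

[7] P. Diaconis and M. Shahshahani. *Generating a random permutation with random transpositions.* Z. Wahrsch. Verw. Gebiete 57 (1981).

[8] E. Dobriban and S. Liu. *Asymptotics for sketching in least squares regression.* arXiv:1810.06089.

[9] E. Dobriban and Y. Sheng. *Distributed linear regression by averaging.* arXiv:1810.00412.

[10] S. Garg, K. Tan and M. Dereziński. *Distributed least squares in small space via sketching and bias reduction.* arXiv:2405.05343.

[11] J. Rosenblatt and B. Nadler. *On the optimality of averaging in distributed statistical learning.* arXiv:1407.2724.

[12] J. A. Tropp. *Improved analysis of the subsampled randomized Hadamard transform.* arXiv:1011.1595.

[13] S. Wang, A. Gittens and M. W. Mahoney. *Sketched ridge regression: optimization perspective, statistical perspective, and model averaging.* arXiv:1702.04837.

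[14] L. Yang, B. Garner, S. Shafaei and C. Lan. *Distributed sketching on data partitions for OLS regression.* arXiv:2607.07888.

[15] Yuning Yang. *Subspace embeddings with the rerandomized SRHT.* arXiv:2609.13946.

[16] A. Yu. Zaitsev. *On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions.* Probab. Theory Related Fields 74 (1987).

[17] Y. Zhang, J. C. Duchi and M. J. Wainwright. *Communication-efficient algorithms for statistical optimization.* arXiv:1209.4129.

[18] Zhixiang Zhang and Yishu Yang. *The merits of Randomized Hadamard Transform in distributed regression via sampled machines.* 2025.

## B. DISCUSSION

The exponent $c$ in Theorem 1 is small, and we have not optimized it. In higher dimension, Theorem 2 controls the total prediction error but does not give the law of an individual contrast. It also leaves out the regimes $m/p\to1$ and $p\asymp n$. As in [18], the mixing is applied to all rows before they are distributed, so the results do not cover data that must stay at their original sites.
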